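# A direct convergence proof for shape gradient-related descent

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hintermüller (2005) proved that shape gradient-related descent with Armijo backtracking produces convergent function values and velocities tending to zero. His theorem assumes a functional bounded from below, bounded velocities, uniformly bounded shape Hessians and a uniform Taylor remainder. We obtain the full theorem from one inequality, which compares the accepted step with a fixed trial step. The proof needs no estimate of the accepted step sizes and no passage to a subsequence. Under the same assumptions it also covers inexact transport of the geometry and a truncated line search, provided that the error in the functional tends to zero for each fixed small trial step and the number of permitted trials tends to infinity.

**Keywords:** Armijo rule, descent algorithm, global convergence, level set method, shape optimization.

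## 1. Introduction

We consider descent methods for the *shape optimization problem*

$$\text{minimize } J(\omega)\quad\text{over }\omega\in\mathcal D, \tag{1}$$

where $\mathcal D$ is a family of admissible domains or boundaries in $\mathbf R^m$. The method of Hintermüller (2005) moves the current shape $\omega_k$ along a gradient-related velocity $V_k$ for a time $s_k$, which is found by backtracking. The convergence theorem of that paper, its Theorem 3.1, states that $J(\omega_k)$ converges and $\|V_k\|\to0$. It requires a lower bound on $J$, bounded velocities and uniform second-order estimates along the iterates. Our purpose is to simplify its proof.

The convergence proofs for backtracking that we know follow three patterns.

The first, going back to Armijo (1966), bounds $s_k$ from below. One solves for an interval of acceptable steps and accounts for how far backtracking can overshoot it, treating acceptance of the first trial separately. The resulting bound is then inserted into the decrease condition. This is the route of Hintermüller's Lemma 3.2; see also Boumal, Absil and Cartis (2019). Griva, Nash and Sofer (2009, Theorem 11.7) use a lower bound that depends on the gradient.

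The second pattern argues by contradiction, as in Bertsekas (1999, Proposition 1.2.1). Along a subsequence that stays away from stationarity, one shows that $s_k\to0$. Hence a rejected step eventually precedes $s_k$, and one passes to the limit in the inequality expressing its rejection.

The third pattern combines the two. It bounds $s_k$ from below along such a subsequence and contradicts the convergence of the function values. See Polak (1971), Hinze et al. (2009, Section 2.2.1) and, in shape optimization, Deckelnick, Herbert and Hinze (2023, 2026). The last two papers also verify the necessary remainder estimates for problems constrained by elliptic equations. In Hintermüller's theorem these estimates are hypotheses.

All three patterns have an intermediate stage that determines how the accepted steps behave. We omit this stage. Fix one small trial step $t$, the same for all iterations. If $t\le s_k$, the decrease of $J$ controls $\|V_k\|$. If $t>s_k$, then $t$ was rejected, and the Taylor remainder at $t$ controls $\|V_k\|$. There is no need to know which case occurs: the first bound vanishes as $k\to\infty$, and the second as $t\downarrow0$.

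Both bounds are classical. The use of a rejected step comes from the second pattern. The use of one step size for many iterations is implicit in the first and third, and the third is the closest to our argument. What we contribute is the combination of the two bounds at a fixed $t$, which we have not seen elsewhere. The earlier arguments are already elementary, and the simplification consists in removing their intermediate stage.

Section 2 fixes the notation. Section 3 contains the algorithm, the theorem and its complete proof. Section 4, which is not needed for the theorem, applies the same argument to inexact level set updates.

## 2. Basics in shape sensitivity

We use the speed method; see Sokołowski and Zolésio (1992) or Delfour and Zolésio (2001). For an admissible autonomous vector field $V$, let $\omega(t)(V)$ be the image of $\omega$ under the flow of $V$ at time $t$. As usual, shapes and fields are taken to be regular enough for $\omega(t)(V)$ to be admissible when $t\geq 0$ is small. The *Eulerian semiderivative* is

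$$dJ(\omega;V)=\lim_{t\downarrow0}\frac{J(\omega(t)(V))-J(\omega)}{t}. \tag{2}$$

Shape differentiability means that this limit exists and depends linearly and continuously on $V$. Differentiating $dJ(\,\cdot\,;V)$ in the same way along a field $W$ gives $d^2J(\omega;V;W)$. If this defines a continuous bilinear form, the *shape Hessian*, then $J$ is twice shape differentiable. In that case we define the second-order remainder $\rho$ by

$$J(\omega(t)(V))=J(\omega)+t\,dJ(\omega;V)+\frac{t^2}{2}\,d^2J(\omega;V;V)+\rho(\omega,V,t). \tag{3}$$

Only these definitions are used below.

## 3. Convergence of shape gradient-related descent

Let $J$ be shape differentiable. At the iterate $\omega_k$ we are given a Hilbert space $\mathcal H_k$ of admissible fields, with norm $\|\cdot\|_k$, and a bilinear form $b_k$ such that

$$|b_k(V,W)|\le M\|V\|_k\|W\|_k,\qquad b_k(V,V)\ge\epsilon\|V\|_k^2\qquad\text{for all }V,W\in\mathcal H_k .$$

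The constants $M,\epsilon>0$ do not depend on $k$. Taking the inner product as $b_k$ gives the shape gradient method. Taking the shape Hessian, when it obeys these bounds, gives the shape Newton method.

**Definition 3.1** *The* shape gradient-related *velocity at $\omega_k$ is the solution $V_k\in\mathcal H_k$ of*

$$b_k(V_k,W)=-dJ(\omega_k;W)\quad\text{for all }W\in\mathcal H_k. \tag{4}$$

The solution exists and is unique by the Lax–Milgram theorem. The choice $W=V_k$ gives

$$dJ(\omega_k;V_k)\le-\epsilon\|V_k\|_k^2. \tag{5}$$

We abbreviate $\omega_k(t)=\omega_k(t)(V_k)$ and fix $0<\underline\epsilon<\epsilon$. A step $t>0$ *passes the Armijo test* if $\omega_k(t)$ is admissible and

$$J(\omega_k(t))-J(\omega_k)\le-\underline\epsilon\,t\,\|V_k\|_k^2. \tag{6}$$

**Algorithm 3.1** (Hintermüller, 2005)

(i) Choose $\omega_0\in\mathcal D$, $\alpha>0$ and $\zeta\in(0,1)$. Let $S=\{\alpha\zeta^l:l=0,1,\dots\}$ be the set of trial steps, and put $k:=0$.

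(ii) Compute $V_k$ from (4).

(iii) Let $s_k$ be the largest element of $S$ that passes the test (6).

(iv) Put $\omega_{k+1}:=\omega_k(s_k)$, increase $k$ by one, and return to (ii).

Step (iii) is well defined. If $V_k=0$, both sides of (6) vanish. Otherwise (2), (5) and $\underline\epsilon<\epsilon$ show that all small $t$ pass. Since the theorem concerns infinite sequences, we leave out a stopping rule.

The hypotheses of Hintermüller's theorem, apart from the lower bound on $J$, are as follows.

**Assumption 3.1** *The functional $J$ is twice shape differentiable. There are constants $M_V,C,C',\tau>0$ such that, for all $k$, all $V\in\mathcal H_k$ and all $0<t\le\tau$, the shape $\omega_k(t)$ is admissible and*

$$\|V_k\|_k\le M_V,\qquad |d^2J(\omega_k;V;V)|\le C\|V\|_k^2,\qquad |\rho(\omega_k,V_k,t)|\le C't^2 .$$

The last bound expresses the uniformity of the remainder in $k$. It holds whether uniformity is understood as $O(t^2)$ or as $o(t^2)$. Because the velocities are bounded, it also holds if the remainder carries a factor $\|V_k\|_k^2$, as it does in the original proof. By (3), the first-order remainder satisfies

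$$r_k(t):=J(\omega_k(t))-J(\omega_k)-t\,dJ(\omega_k;V_k)\le Kt^2\qquad(0<t\le\tau), \tag{7}$$

with $K=\frac12CM_V^2+C'$.

**Theorem 3.1** *Let Assumption 3.1 hold for the iterates of Algorithm 3.1, and let $J$ be bounded from below. Then $J(\omega_k)$ converges to some $J^*\in\mathbf R$, and $\|V_k\|_k\to0$.*

*Proof.* By (6), the sequence $J(\omega_k)$ is nonincreasing. It is bounded from below, so it converges, and $\delta_k:=J(\omega_k)-J(\omega_{k+1})\to0$.

Fix $t\in S$ with $t\le\tau$. If $t\le s_k$, then (6) for the step $s_k$ gives $\underline\epsilon\,t\|V_k\|_k^2\le\delta_k$. If $t>s_k$, then $t$ violates (6), and (5) gives

$$-\underline\epsilon\,t\|V_k\|_k^2<J(\omega_k(t))-J(\omega_k)\le-\epsilon\,t\|V_k\|_k^2+r_k(t). \tag{8}$$

Hence, for every $k$,

$$\|V_k\|_k^2\le\max\left\{\frac{\delta_k}{\underline\epsilon\,t},\ \frac{r_k(t)}{(\epsilon-\underline\epsilon)\,t}\right\}. \tag{9}$$

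By (7), it follows that $\limsup_{k\to\infty}\|V_k\|_k^2\le Kt/(\epsilon-\underline\epsilon)$. Now let $t\downarrow0$ in $S$. ■

By (4), the dual norm of $dJ(\omega_k;\cdot)$ is at most $M\|V_k\|_k$, so it tends to zero as well.

**Remark 3.1** Inequality (9) involves no second derivative and no bound on the velocities. Assumption 3.1 may therefore be replaced by the requirement that $\omega_k(t)$ be admissible for all $k$ and $0<t\le\tau$, and that

$$\inf_{t\in S,\ t\le\tau}\ \limsup_{k\to\infty}\frac{r_k(t)}{t}\le0 .$$

Indeed, one takes the upper limit in (9) and then the infimum over $t$. The ratio $\zeta$ does not occur in the proof either, so $S$ may be any fixed sequence of positive numbers decreasing to zero.

**Remark 3.2** The step size bound of the original proof can be recovered if it is wanted. Suppose, as in that proof, that $r_k(t)\le K't^2\|V_k\|_k^2$ for all $k$ and $0<t\le\tau$. Choose $t\in S$ with $t\le\tau$ and $K't\le\epsilon-\underline\epsilon$. Then (8) is impossible, so $s_k\ge t$ for all $k$. If $J$ is bounded from below, summation also gives $\sum_k\|V_k\|_k^2\le(J(\omega_0)-J^*)/(\underline\epsilon\,t)$.

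## 4. Level set based descent with inexact transport

The level set method of Osher and Sethian (1988) moves a shape by solving a Hamilton–Jacobi equation for a function that vanishes on its boundary. A numerical solver returns an approximation $\tilde\omega_k(t)\in\mathcal D$ of $\omega_k(t)$. Small steps then need not pass the Armijo test, so the line search has to be truncated. For line searches with inexact function values in $\mathbf R^n$, based on a relaxed test, see Berahas, Cao and Scheinberg (2021). Here we keep the test unchanged and permit null steps.

**Algorithm 4.1** Choose integers $L_k\ge0$, and replace steps (iii) and (iv) of Algorithm 3.1 by the following.

(iii) Let $s_k$ be the largest $t\in S_k:=\{\alpha\zeta^l:0\le l\le L_k\}$ that satisfies (6) with $\tilde\omega_k(t)$ in place of $\omega_k(t)$. If there is none, put $s_k:=0$.

(iv) Put $\omega_{k+1}:=\tilde\omega_k(s_k)$, where $\tilde\omega_k(0):=\omega_k$. Increase $k$ by one and return to (ii).

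**Corollary 4.1** *Let Assumption 3.1 hold for the iterates of Algorithm 4.1, and let $J$ be bounded from below. Suppose that $L_k\to\infty$ and that, for each fixed $t\in S$ with $t\le\tau$,*

$$e_k(t):=J(\tilde\omega_k(t))-J(\omega_k(t))\to0\quad\text{as }k\to\infty .$$

*Then $J(\omega_k)$ converges, and $\|V_k\|_k\to0$.*

*Proof.* The values $J(\omega_k)$ are again nonincreasing, so they converge and $\delta_k\to0$. Fix $t\in S$ with $t\le\tau$. For large $k$ we have $t\in S_k$, so either $t\le s_k$ or $t$ was rejected. The two cases give (9) with $r_k(t)+e_k(t)$ in place of $r_k(t)$. Let $k\to\infty$, use (7), and then let $t\downarrow0$ in $S$. ■

Because $t$ stays fixed while $k\to\infty$, the errors need not be summable, uniform in $t$, or small relative to $s_k$ or $\|V_k\|_k$. Their convergence to zero is a hypothesis, and it has to be checked for the solver at hand.
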